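# Learning Chaotic Dynamics from Shuffled Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models of turbulence are trained on snapshots of one trajectory with the time labels discarded, and their target is the invariant measure. That measure does not determine the dynamics. We prove that the training set does. For a sufficiently smooth diffeomorphism and any ergodic measure of positive entropy, we consider all ways of arranging $n$ snapshots into an approximate orbit of a smooth invertible model of bounded norm. With probability tending to one, every such model is close to the true dynamics, up to time reversal and a conjugacy that moves points along their own orbits. No mixing, density, uniform hyperbolicity or short sampling interval is assumed. Both ambiguities occur, and the statement fails at zero entropy. The conjugacy disappears for totally ergodic analytic systems and for mixing hyperbolic attractors. In finite-dimensional analytic model classes, and nonparametrically for SRB measures on such attractors, exact data admit only the true ordering and its reverse. This covers the Lorenz attractor at every sampling interval. We also give a permutation invariant test that separates shuffled simulation data from the output of every generator driven by independent noise.

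**Keywords:** Generative learning · Ergodicity · Entropy · Data without time labels · Lorenz attractor

## 1 Introduction

Scale-resolving simulations of turbulence are expensive, and a single long run is often all that is available. Generative learning uses the stored states of this run to train a fast sampler. Drygala, Winhart, di Mare and Gottschalk [1] placed this approach in ergodic theory and outlined a proof that generative adversarial networks (GAN) learn the invariant measure from one trajectory. Kühl and Gottschalk [2] obtained rates for systems modeled by Young towers, matching those known for independent data. The training loss is a symmetric function of the snapshots, and in [1] the frames are deliberately spaced so as to be weakly correlated. One would like to know how much of the physics survives in such a data set.

At the level of the invariant measure, much is lost. All time-$\tau$ maps of a flow share its invariant measure, and all volume preserving maps share the volume. Identification results for nonlinear chaotic systems therefore use temporal information. Botvinick-Greenhouse, Martin and Yang [3] work with invariant measures in delay coordinates. Shumaylov et al. [4] show that chaotic systems are determined by a trajectory with its time parametrization.

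Another line of work develops algorithms for data without time labels [5, 6, 7]. These methods rely on the spatial proximity of consecutive states, or fit densely sampled pieces of trajectories. They give no identification theorem for a long chaotic orbit, where the neighbors of a snapshot in space are typically far from it in time.

In this work we show that, for chaotic systems, the time labels are essentially redundant. Given the unordered snapshots, the learner looks for any ordering that a smooth invertible map can reproduce. Theorem 1 describes all such orderings, assuming only smoothness, ergodicity and positive entropy. Theorems 2 and 3 give conditions under which the map itself, and then every time label, is recovered up to reversal. We know of no earlier result of this kind.

The reason is that a state is still random along its unstable manifold when its remote past is already almost fixed. A given smooth map is therefore very unlikely to join two snapshots that are far apart in time, and there are too few smooth maps to produce many such coincidences. This forces the model to move points along true orbits. The two ends of the data set then exclude models, such as the square of the true map, that skip states.

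**Outline.** Section 2 introduces the setting and develops the learning theory. Section 3 treats the Lorenz attractor, discretized flows and two counterexamples. Section 4 concerns the evaluation of generated data, and Section 5 concludes. The appendix proves exact recovery on hyperbolic attractors.

## 2 Methodology

### 2.1 Ergodicity and entropy

Let $\Omega=[0,1]^d$, let $r\ge2$ be an integer, and let $T$ be a $C^r$ diffeomorphism of $\Omega$ that is the identity near the boundary. We extend it by the identity to $\mathbb R^d$. The time-$\tau$ map of a flow with a compact invariant set takes this form after rescaling and cutting off the vector field far from that set.

Let $\mu$ be an ergodic invariant probability measure with Kolmogorov–Sinai entropy $h>0$. Write $X=\operatorname{supp}\mu$, and let $D$ be the upper box dimension of $X$. Periodic points form a null set.

Since $T$ is also a diffeomorphism of the torus, the following results of Ledrappier, Strelcyn and Young apply [8, 9]. There is a measurable partition $\xi$ such that $T^{-1}\xi$ refines $\xi$. For almost every $x$, the atom $\xi(x)$ is a neighborhood of $x$ in its unstable manifold and lies in a forward iterate of a local unstable manifold. The conditional measures $\mu_x$ on the atoms have an almost everywhere constant pointwise dimension $\delta^u\ge h/\chi$, where $\chi$ is the largest modulus of a Lyapunov exponent. The same results for $T^{-1}$ define $\delta^s$. Put
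$$\delta=\min(\delta^u,\delta^s)>0 .$$

Fix $0<\delta'<\delta$. There is $\lambda>0$ such that, for almost every $x$, some $C=C(x)\ge1$ satisfies the following for all $k\ge0$ and $\rho>0$:

- **(R1)** $|T^{-k}y-T^{-k}z|\le Ce^{-\lambda k}|y-z|$ for $y,z\in\xi(x)$.
- **(R2)** $\operatorname{diam}(T^{-k}\xi)(x)\le Ce^{-\lambda k}$.
- **(R3)** $\mu_x(B(x,\rho))\le C\rho^{\delta'}$.
- **(R4)** $|DT^{-k}(x)u|\le Ce^{-\lambda k}|u|$ and $|DT^k(x)u|\ge C^{-1}e^{\lambda k}|u|$ for $u$ in the unstable space $E^u(x)$.

Here (R1) is the unstable manifold theorem, (R3) follows from the dimension statement, and (R4) from Oseledets' theorem. For (R2), take a set of positive measure on which the constant in (R1) is bounded. For all large $k$, a typical orbit visits it at a time $k'\in[k/2,k]$. Since $(T^{-k}\xi)(x)\subset T^{-k'}(\xi(T^{k'}x))$, it suffices to halve $\lambda$.

Call a compact set $\Gamma\subset X$ *regular* if it contains no periodic point, equals the support of $\mu|_\Gamma$, and satisfies (R1)–(R4) for both $T$ and $T^{-1}$ with a single constant $C_\Gamma$. By inner regularity there are regular sets $\Gamma_1\subset\Gamma_2\subset\cdots$ with $\mu(\Gamma_j)\to1$.

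The *full group* $[T]$ consists of the measurable bijections, modulo null sets, that send almost every point to a point of its own $T$-orbit. They all preserve $\mu$.

### 2.2 Mathematical foundations of learning from unordered snapshots

Let $x_0\sim\mu$ and $x_t=T^tx_0$ for $t\in\mathbb Z$. The learner sees only the set
$$S_n=\{x_0,\dots,x_{n-1}\}.$$
A statement holds *with high probability* (w.h.p.) if the outer probability of its failure tends to zero as $n\to\infty$.

The hypothesis space $\mathcal H$ is any bounded subset of $C^r(\Omega,\mathbb R^d)$, for example a ball. Let $K\ge1$ be a common Lipschitz constant of its elements.

We describe an ordering of $S_n$ by its successor map: $x_{\sigma(t)}$ comes directly after $x_t$, and $\sigma$ is undefined at the last point. Put $\varepsilon=n^{-a}$. The ordering is *admissible* if there are *witnesses* $f,g\in\mathcal H$ with
$$|f(x_t)-x_{\sigma(t)}|\le\varepsilon,\qquad |g(x_{\sigma(t)})-x_t|\le\varepsilon \tag{1}$$
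whenever $\sigma(t)$ is defined. It is *exact* if both errors in (1) vanish. These notions depend only on the arranged points, so the learner can check them. If $T,T^{-1}\in\mathcal H$, the true ordering is exact. Reversing an ordering exchanges its witnesses.

We assume throughout Section 2 that
$$a>2/\delta,\qquad r>4D/\delta. \tag{2}$$
Decreasing $a$ only adds admissible orderings. In the proofs we may therefore decrease $a$ and choose $\delta'<\delta$, $D'>D$ and $\gamma$ such that
$$a\delta'>2,\qquad aD'/r<\gamma<1/2 .$$
Because the condition on $a$ is open, Theorems 1 and 2 also hold when the snapshots carry arbitrary errors of size $O(\varepsilon)$.

Partition $\Omega$ into cubes of side $\rho\asymp\varepsilon^{1/r}$. Of these, $O(\rho^{-D'})$ meet $X$. Rounding Taylor coefficients on each such cube gives a net $\mathcal N\subset\mathcal H$ that approximates $\mathcal H$ uniformly on $X$ to accuracy $O(\varepsilon)$, with
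$$\log|\mathcal N|=O(\rho^{-D'}\log n). \tag{3}$$
For a regular set $\Gamma$, fix an integer $W=W_\Gamma$ with $e^{\lambda W}\ge2KC_\Gamma^2$.

**Lemma 1.**

1. Let $\Gamma$ be regular. W.h.p., for every $f\in\mathcal H$, at most $n^\gamma$ times $t\in[0,n)$ satisfy $x_t\in\Gamma$ and $|f(x_s)-x_t|\le\varepsilon$ for some $s\in[0,n)$ with $|s-t|>W$.
2. W.h.p., $|x_s-x_0|>\sqrt\varepsilon$ for all $0<|s|\le2n$.

*Proof.* Let $f$ be $K$-Lipschitz, $k>W$ and $\zeta>0$. Suppose that $y,z\in\Gamma$ lie in one atom of $\xi$ and both belong to $\{x:|f(T^{-k}x)-x|\le\zeta\}$. By (R1), $|y-z|\le2\zeta+\frac12|y-z|$. So these points form a set of diameter at most $4\zeta$ in each atom, and (R3) gives
$$\mu_x\{y\in\Gamma:|f(T^{-k}y)-y|\le\zeta\}\le C_\Gamma(4\zeta)^{\delta'}. \tag{4}$$

For part 2, apply (4) to $T$ and $T^{-1}$ with $f=\mathrm{id}$ and $\zeta=\sqrt\varepsilon$. The sum over $W<k\le2n$ is $O(n^{1-a\delta'/2})=o(1)$. For $0<|k|\le W$, the distance $|T^ky-y|$ is bounded below on $\Gamma$. Finally let $\mu(\Gamma)\to1$.

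For part 1, it suffices by time reversal to treat $s<t-W$, with the bound $n^\gamma/2$. We may restrict to $f\in\mathcal N$ if we replace $\varepsilon$ by $\varepsilon'=O(\varepsilon)$. Put
$$A=\{y\in\Gamma:|f(T^{-k}y)-y|\le\varepsilon'\text{ for some }W<k\le n\}.$$
Choose $\ell=O(\log n)$ with $C_\Gamma e^{-\lambda\ell}\le\varepsilon'$. Let $\tilde A$ be the union of the atoms of $T^{-\ell}\xi$ in which $A$ has positive conditional measure. It contains $A$ up to a null set. By (R2), its intersection with an atom of $\xi$ is covered by $n$ balls of radius $5\varepsilon'$ centered at points of $\Gamma$ in that atom. Hence
$$\mu_x(\tilde A)\le nC_\Gamma(5\varepsilon')^{\delta'}\le1/n$$
for large $n$.

The $\sigma$-algebras $\mathcal F_t$ generated by $T^{-t}\xi$ increase with $t$. The indicator $I_t=1_{\tilde A}(x_t)$ is $\mathcal F_{t+\ell}$-measurable, and $\mathbb E[I_t\mid\mathcal F_t]\le1/n$. Successive conditioning along one residue class modulo $\ell$ gives
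$$\mathbb E\exp\Big(\sum I_t\Big)\le\Big(1+\frac{e-1}{n}\Big)^n\le e^2 .$$
Therefore $\mathbb P(\sum_{t<n}I_t>\ell u)\le\ell e^{2-u}$. Take $u=\log|\mathcal N|+\log n$ and sum over $\mathcal N$. By (3), $\ell u=o(n^\gamma)$. ∎

The exceptional times in Lemma 1 depend on $f$. To control a prescribed time, we show that a typical state can be extrapolated from many disjoint groups of other states. The sorting argument is adapted from the eluder dimension bounds of Russo and Van Roy [10].

**Lemma 2.** Let $\Gamma$ be regular, $m=\lfloor2n^\gamma\rfloor+3$ and $L=\lfloor n/2\rfloor$. The following holds w.h.p. If $x_0\in\Gamma$, then each of $[-L,-1]$ and $[1,L]$ contains $m$ disjoint sets $Z$ of times such that the points $x_s$, $s\in Z$, lie in $\Gamma$ and in the cube of $x_0$, and
$$|\varphi(x_0)|\le C\sqrt{\log n}\,\Big(\varepsilon\|\varphi\|_{C^r}+\max_{s\in Z}|\varphi(x_s)|\Big)\quad\text{for all }\varphi\in C^r(\Omega). \tag{5}$$

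*Proof.* For $x$ in the cube with center $c$, let $v(x)\in\mathbb R^q$ list the monomials of degree less than $r$ in $(x-c)/\rho$. Give each cube meeting $X$ a collection of $m$ initially empty bins. For a bin $Z$ put
$$M_Z=\varepsilon^2I+\sum_{s\in Z}v(x_s)v(x_s)^\top .$$
Go through $t=0,\dots,L$. If $x_t\in\Gamma$ and some bin of its cube has $v(x_t)^\top M_Z^{-1}v(x_t)>1$, put $t$ into one such bin. This more than doubles $\det M_Z$, which stays between $\varepsilon^{2q}$ and $(\varepsilon^2+qn)^q$. So each bin has $O(\log n)$ elements, and only $O(m\rho^{-D'}\log n)=o(n)$ times are put into bins.

If $x_t\in\Gamma$ and $t$ is not put into a bin, then each of the $m$ current bins of its cube satisfies, by Cauchy–Schwarz,
$$\langle b,v(x_t)\rangle^2\le\varepsilon^2|b|^2+\sum_{s\in Z}\langle b,v(x_s)\rangle^2\qquad(b\in\mathbb R^q).$$
On this cube, $\varphi=\langle b,v\rangle+O(\varepsilon\|\varphi\|_{C^r})$ for some $b$ with $|b|=O(\|\varphi\|_{C^r})$. This gives (5) at $x_t$.

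Thus, on every orbit, the assertion for $x_t$ and $[t-L,t-1]$ fails for only $o(n)$ times $t\in[0,L]$. By stationarity its failure probability is $o(1)$. Reversing time gives the other interval. ∎

**Lemma 3.** Let $F:X\to\mathbb R^d$ be $K$-Lipschitz and $k\in\mathbb Z$. For almost every $y$ with $F(y)=T^ky$, there is a unit vector $u\in E^u(y)$ with $|DT^k(y)u|\le K$.

*Proof.* The conditional measures have no point masses, by (R3). So almost every $y\in\{F=T^k\}$ is a limit of other points of this set within $\xi(y)$. Take for $u$ a limit of the secant directions. ∎

### 2.3 Learning theory for ergodic systems of positive entropy

**Theorem 1.** Let $\mu$ be ergodic with positive entropy, assume (2), and let $\theta>0$. W.h.p., for every admissible ordering $\sigma$ of $S_n$ and all witnesses $f,g$, there is a homeomorphism $F$ of $X$ such that:

1. $\sup_X|f-F|\le\theta$;
2. $x_{\sigma(t)}=F(x_t)$ for all but $\theta n$ times $t$;
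3. for some $\Phi\in[T]$, either $F=\Phi T\Phi^{-1}$ almost everywhere or $F=\Phi T^{-1}\Phi^{-1}$ almost everywhere.

*Proof.* Suppose that the conclusion fails with outer probability at least $c>0$ for infinitely many $n$. Write $W_j=W_{\Gamma_j}$ and $\Gamma_{j,b}=\bigcap_{|i|\le b}T^{-i}\Gamma_j$.

Choose $j_0$ with $\mu(\Gamma_{j_0})>1-c/6$ and put $w=W_{j_0}$. Then choose $j_1$ with $\mu(\Gamma_{j_1,w})>1-c/6$. Let $Y$ be the support of the restriction of $\mu$ to $\Gamma_{j_0}\cap\Gamma_{j_1,w}$, so that $\mu(Y)>1-c/3$.

By Lemmas 1 and 2, the ergodic theorem and a diagonal argument, we can choose for infinitely many $n$ an initial point, an ordering $\sigma_n$ and witnesses $f_n,g_n$ that violate the conclusion and have the following properties. The initial point depends on $n$.

- **(a)** For each $j$, Lemma 1(1) holds for $\Gamma_j$ once $n$ is large.
- **(b)** For all $j,b$ and every open ball $O$ with rational center and radius, the frequency of visits to $\Gamma_{j,b}\cap O$ during $[0,n)$ tends to its measure.
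- **(c)** Lemma 1(2), and Lemma 2 for $\Gamma_{j_1}$, hold when shifted to any time within $w$ of $0$ or $n$.
- **(d)** $x_0,x_n\in Y$.

Passing to a subsequence, $f_n\to F$ and $g_n\to G$ uniformly on $X$. We show that $F$ satisfies the conclusion, which is a contradiction.

*Step 1: $F$ belongs to the full group.* Call a time $t$ with $x_t\in\Gamma_j$ *$j$-tame* if $\sigma_n(t)$ and $\sigma_n^{-1}(t)$ both exist and lie within $W_j$ of $t$. By (a), applied to $f_n$ and $g_n$, all but $2n^\gamma+2$ visits to $\Gamma_j$ are $j$-tame.

By (b) and the support property of $\Gamma_j$, every $z\in\Gamma_j$ is a limit of states at $j$-tame times. Passing to the limit in (1) gives
$$F(z)=T^{k(z)}z,\qquad G(z)=T^{k'(z)}z,\qquad |k(z)|,|k'(z)|\le W_j,$$
as well as $G(F(z))=F(G(z))=z$. Since $\bigcup_j\Gamma_j$ is dense in $X$ and has full measure, $F$ is a homeomorphism of $X$ with inverse $G$, and $F\in[T]$.

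The points $T^iz$, $|i|\le W_j$, are separated from each other uniformly in $z\in\Gamma_j$. Hence $k$ and $k'$ are unique and locally constant on $\Gamma_j$. For the same reason, for large $n$ every $j$-tame time satisfies
$$\sigma_n(t)=t+k(x_t),\qquad\sigma_n^{-1}(t)=t+k'(x_t). \tag{6}$$
Taking $j$ large proves assertions 1 and 2 for large $n$.

For almost every $z$, the map $F$ induces the permutation $\pi_z(i)=i+k(T^iz)$ of $\mathbb Z$.

*Step 2: almost surely, every cycle of $\pi_z$ is unbounded above and below.* Suppose that finite cycles occur with positive probability. Then, for some $j$ and $b$, the points $z\in\Gamma_{j,b}$ whose cycle through $0$ stays in $[-b,b]$ form a set of positive measure. This set is relatively open in $\Gamma_{j,b}$, so by (b) it is visited with positive frequency. For all but $O(n^\gamma)$ of these visits $t$, every time in $[t-b,t+b]$ is $j$-tame. By (6), $\sigma_n$ then has a cycle, which is impossible for an ordering.

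Now consider the points that are the earliest, in the $T$-order, of their own infinite $F$-orbit. The images of this set under the powers of $F$ are disjoint and have equal measure, so it is null. The same holds for latest points.

*Step 3: long jumps do not pass a regular time.* A *crossing* of $\pi_z$ is a pair $(i,i')$ with $i'=\pi_z(i)$ and exactly one entry negative. We claim that, for almost every $z\in\Gamma_{j_0}$, all crossings have $|i-i'|\le w$.

Let $i<0\le i'$. Lemma 3 at $y=T^iz$ gives a unit vector $u\in E^u(y)$ with $|DT^{i'-i}(y)u|\le K$. Apply (R4) at $z$ to $u'=DT^{-i}(y)u$, with $C=C_{\Gamma_{j_0}}$. This yields
$$1\le Ce^{-\lambda|i|}|u'|,\qquad K\ge C^{-1}e^{\lambda i'}|u'| .$$
Hence $e^{\lambda(i'-i)}\le KC^2$, as claimed. If $i'<0\le i$, use $G$ in place of $F$.

*Step 4: the ends of the data set.* For $z\in Y$, let $N(z)$ count the pairs $(i,i+k(T^iz))$ with both entries in $[-w,w]$ and exactly one entry negative. The function $N$ is locally constant on $Y$. We claim that for large $n$
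$$N(x_0)+N(x_n)\le2. \tag{7}$$
Each pair counted on the left gives times $(t,t')$ with $x_{t'}=F(x_t)$, exactly one of which lies in $[0,n)$.

Suppose that $t\in[0,n)$. Apply Lemma 2 at $t$, using the interval that points into $[0,n)$. Since $m>2n^\gamma+2$, one of the sets $Z$ consists entirely of $j_1$-tame times. For large $n$, local constancy gives $k(x_s)=t'-t$ for $s\in Z$. By (1) and (6), the map $f_n-T^{t'-t}$ has size at most $\varepsilon$ at these states. Its $C^r$ norm is bounded, so (5) gives
$$|f_n(x_t)-x_{t'}|=O(\varepsilon\sqrt{\log n}).$$
If $t$ had a successor, then $\sigma_n(t)\ne t'$ and $|x_{\sigma_n(t)}-x_{t'}|<\sqrt\varepsilon$, contrary to (c). So $t$ is the last time of the ordering.

If instead $t'\in[0,n)$, the same argument with $g_n$ shows that $t'$ is the first time. There is thus at most one pair of each kind, which proves (7).

By (7), $N\le1$ on a nonempty relatively open subset of $Y$, and such a set has positive measure. By Step 3, $\pi_z$ has at most one crossing for $z$ in a set of positive measure.

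*Step 5: the conjugacy.* By Step 2, every cycle has a crossing. By Step 4 and ergodicity, almost every orbit therefore contains a point $z$ for which $\pi_z$ is a single cycle with exactly one crossing. So $F$ and $T$ have the same orbits. Moreover, forward $T$-orbits differ by finite sets either from forward $F$-orbits or from forward $G$-orbits. By ergodicity, the same alternative holds almost everywhere.

We finish with the index argument from Katznelson's proof of Belinskaya's theorem; see [11]. In the first alternative, write $O_T(y)$ and $O_F(y')$ for the forward orbits of two points on the same orbit, and put
$$\operatorname{ind}(y,y')=|O_F(y')\setminus O_T(y)|-|O_T(y)\setminus O_F(y')| .$$
Replacing $y$ by $Ty$ raises this integer by one, and replacing $y'$ by $Fy'$ lowers it by one. So there is a unique $\Phi(y)$ with $\operatorname{ind}(y,\Phi(y))=0$. The map $\Phi$ is measurable, is bijective on each orbit, and satisfies $\Phi T=F\Phi$. In the second alternative, apply this argument to $G=F^{-1}$. ∎

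### 2.4 Analytic systems and hyperbolic attractors

We now remove the conjugacy under either of two conditions.

- **(A)** The measure $\mu$ is ergodic for every $T^m$, $m\ge1$. There is a closed ball $B$ with $X\subset B\subset\Omega$ and $T(B)\subset B$, near which $T$ is real analytic. The restrictions to $B$ of the maps in $\mathcal H$ extend holomorphically, with a common bound, to a fixed complex neighborhood of $B$.
- **(B)** The set $X$ is a topologically mixing uniformly hyperbolic attractor.

Both conditions allow an infinite-dimensional hypothesis space.

**Theorem 2.** In the setting of Theorem 1, assume (A) or (B). W.h.p., every admissible ordering, after reversal if necessary, starts at $x_0$, ends at $x_{n-1}$, and has $\sigma(t)=t+1$ for all but $\theta n$ times $t$. Its witness $f$ satisfies $\sup_X|f-T|\le\theta$.

*Proof.* We repeat the preceding argument by contradiction. It suffices to show that the limit $F$ is a power of $T$ on $X$. Since $F$ and $T$ have the same orbits, the exponent is then $\pm1$, and Step 4 identifies the first and last points.

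Assume (A). By Frisch's theorem [12], the ring of germs of real analytic functions along $B$ is Noetherian. So their zero sets in $B$ satisfy the descending chain condition, and a zero set of positive measure contains a minimal zero set $V$ of positive measure.

By recurrence, $\mu(V\cap T^{-m}V)>0$ for some $m\ge1$. This intersection is again a zero set, because $T(B)\subset B$. Minimality gives $V\subset T^{-m}V$, and ergodicity of $T^m$ gives $\mu(V)=1$. Thus every zero set of positive measure contains $X$.

By Montel's theorem, $F$ and $G$ extend analytically to a neighborhood of $B$. By Step 1, one of them equals some $T^k$ with $k\ge0$ on a set of positive measure, and hence on all of $X$.

Now assume (B). Lemma 3 and uniform expansion show that $k$ and $k'$ are essentially bounded above. Since $k'(Fz)=-k(z)$, both are essentially bounded. So finitely many of the closed sets $\{F=T^k\}$ cover $X$. They overlap only in periodic points of bounded period, of which there are finitely many. The unstable manifold of a periodic point of larger period avoids these points, and it is connected and dense in $X$. It therefore lies in a single set $\{F=T^k\}$, which must be all of $X$. ∎

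For exact data, the remaining $\theta n$ errors can be removed under either of the following conditions.

- **(A′)** Condition (A) holds, and on $B$ we have $\mathcal H=\{f_\omega:\omega\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and $(\omega,x)\mapsto f_\omega(x)$ is analytic near $\Theta\times B$.
- **(B′)** Condition (B) holds, $T$ is $C^\infty$, $\mu$ is the SRB measure, and $r$ exceeds a constant depending only on $T$.

**Theorem 3.** In the setting of Theorem 1, assume (A′) or (B′). W.h.p., every exact ordering of $S_n$ is $(x_0,\dots,x_{n-1})$ or its reverse. Under (A′), its witness $f$ equals $T$ or $T^{-1}$, respectively, on all of $X$.

*Proof.* Case (B′) is proved in the appendix. For (A′) we use a Bernstein inequality obtained from an ideal in the parameters, as in the work of Françoise and Yomdin [13]. We claim that
$$\operatorname{Lip}_X(f_\omega-T)\le C\sup_X|f_\omega-T|\qquad(\omega\in\Theta). \tag{8}$$

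Fix $\omega_0\in\Theta$. Consider the ideal of holomorphic germs at $\omega_0$ generated by the components of the maps $\omega\mapsto f_\omega(z)-Tz$, $z\in X$. Finitely many of these components, say $a_1,\dots,a_q$, generate it.

The division theorem with bounds [14, Chapter II.D] provides a small closed polydisc around $\omega_0$ with the following property. Every function $u$ holomorphic near the polydisc, whose germ lies in the ideal, can be written as $\sum a_iu_i$ with $\sup|u_i|\le C\sup|u|$ on the polydisc.

For $z,z'\in X$, apply this to the components of
$$\omega\mapsto(f_\omega(z)-Tz)-(f_\omega(z')-Tz'),$$
which are $O(|z-z'|)$ on the polydisc. Since $|a_i(\omega)|\le\sup_X|f_\omega-T|$, we obtain (8) near $\omega_0$. Compactness gives it on $\Theta$.

Now take $\theta$ small in Theorem 2, and reverse the ordering if necessary. The witness then agrees with $T$ at all but $\theta n$ snapshots. By the ergodic theorem, these points of agreement are w.h.p. $1/(2C)$-dense in $X$. So (8) gives $\sup_X|f-T|\le\frac12\sup_X|f-T|$, and $f=T$ on $X$. As the states $x_t$ are distinct, $\sigma(t)=t+1$ wherever $\sigma$ is defined. ∎

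## 3 Test cases

Consider vector fields of the form
$$v(x)=b+Ax+Q(x,x),\qquad\langle Q(x,x),x\rangle=0, \tag{9}$$
with $Q$ bilinear. Along their solutions $|x|$ grows at most exponentially in both time directions. Their flows are therefore complete, and they are jointly analytic in the state and the coefficients. Hypotheses that are analytic near $B$ are cut off outside a small neighborhood of $B$. They are then bounded in every $C^r$ norm, so the condition on $r$ in (2) is automatic.

### 3.1 Lorenz attractor

The classical Lorenz field has the form (9) and a forward invariant ball. Its attractor carries an SRB measure that has positive entropy and is mixing [15, 16, 17]. Hence Theorem 2 applies to its time-$\tau$ map for **every** $\tau>0$, with any bounded holomorphic hypothesis space.

Let $\mathcal H$ consist of the time-$\tau$ maps of all fields (9) on $\mathbb R^3$ with coefficients in a large ball centered at zero. By Theorem 3, exact shuffled snapshots determine all their time labels up to reversal.

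Here the direction of time is determined as well. At almost every point, $X$ accumulates along the unstable direction, the stable direction and the flow line. So a witness that equals $T^{\pm1}$ on $X$ has derivative $DT^{\pm1}$ at that point. The Lorenz field has constant negative divergence, and the true ordering is therefore the one whose witness $f$ contracts volume.

### 3.2 Discretized flows

Galerkin truncations of the incompressible Navier–Stokes equations on the torus, with zero mean and steady forcing, also have the form (9) and a forward invariant ball. Let $\mu$ be any ergodic measure of such a flow with positive entropy. The existence of this measure is our assumption that the flow is chaotic.

An ergodic flow has only countably many eigenfrequencies. For all $\tau>0$ outside a countable set, every power of its time-$\tau$ map is therefore ergodic. For these $\tau$, Theorems 2 and 3 apply with any number of modes.

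### 3.3 Limits of identification

*Positive entropy cannot be dropped.* Let $T$ rotate a disc by $2\pi\alpha$, with $\alpha$ a Liouville number, and let $\mu$ be uniform on a circle. For infinitely many $n$ there is $p$ coprime to $n$ with $|\alpha-p/n|<n^{-a-2}$. Then $S_n$ is within $o(\varepsilon)$ of a regular polygon. If $\mathcal H$ contains the rotations, ordering by angle is admissible, with witnesses converging to the identity.

*The conjugacy in Theorem 1 cannot be dropped.* Let $X$ be a horseshoe, and let $E\subset X$ be a small nonempty clopen set disjoint from $TE$. Define $\Phi=T$ on $E$, $\Phi=T^{-1}$ on $TE$, and $\Phi=\mathrm{id}$ elsewhere. The maps $\Phi T^{\pm1}\Phi$ extend smoothly to $\Omega$. If $\mathcal H$ contains these extensions, then $(\Phi x_0,\dots,\Phi x_{n-1})$ is an exact ordering of $S_n$ whenever $x_0\notin TE$ and $x_{n-1}\notin E$. It changes a positive fraction of the successors.

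## 4 Dynamics-based evaluation of generated data

A trained generator with independent noise inputs produces independent samples from some law $\nu$. We show that such a batch can be distinguished from shuffled simulation data, even when $\nu=\mu$. For tests of independence on general exchangeable data, see Hutter [18].

Call a point of a batch *isolated* if all other points are more than $\sqrt\varepsilon$ away. A batch of $n$ points *passes* if it has an admissible ordering and at least 99% of its points are isolated.

**Theorem 4.** Let $\mu$ be ergodic with positive entropy, and let $a>2/\delta$, $r>ad$ and $T,T^{-1}\in\mathcal H$. Then $S_n$ passes w.h.p. There is $c>0$ such that, for all large $n$ and every probability measure $\nu$ on $\Omega$, a batch of $n$ independent samples from $\nu$ passes with probability at most $e^{-cn}$.

*Proof.* The first claim follows from Lemma 1(2), stationarity and Markov's inequality.

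On $\Omega$, the space $\mathcal H$ has an $O(\varepsilon)$-net with $e^{o(n)}$ elements. So it suffices to fix $f$ and $\varepsilon'=O(\varepsilon)$ and to bound the probability of the following event $\mathcal E$: at least 99% of the samples $y_1,\dots,y_n$ are isolated, and $f$ reproduces some ordering of them to accuracy $\varepsilon'$.

Let $J$ be an independent uniform subset of $k=\lfloor n/100\rfloor$ indices, and put $m=\lceil0.9k\rceil$. For $i\notin J$, call $f(y_i)$ a *hole* if no $y_j$ with $j\notin J$ lies within $\varepsilon'$ of it. On $\mathcal E$, all holes but at most one lie within $\varepsilon'$ of a sample indexed by $J$.

Given a batch in $\mathcal E$, fix such an ordering. Count the isolated samples indexed by $J$ whose predecessor exists and is not indexed by $J$. The expected count is at least $0.98k-1$, and exchanging one element of $J$ changes it by $O(1)$. By the bounded differences inequality, the count exceeds $m$ except with exponentially small probability. These samples give $m+1$ holes whose $\varepsilon'$-balls are disjoint.

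Now condition only on $J$ and the samples outside $J$, and select $m+1$ such holes if they exist. The probability that $k$ independent samples hit $m$ given disjoint balls, of masses $p_1,\dots,p_m$, is at most
$$\frac{k!}{(k-m)!}\prod_ip_i\le\binom km\frac{m!}{m^m}\le2^ke^{-m+o(m)} .$$
This is exponentially small, since $\log2<0.9$. Summing over the omitted hole completes the proof. ∎

## 5 Conclusion and outlook

The unordered snapshots used to train a generative model contain much more than the invariant measure. Under smoothness, ergodicity and positive entropy, they determine the dynamics up to time reversal and conjugacy in the full group. In the settings of Theorem 3 they determine the entire time series up to reversal. Every method for ordered exact data can then, in principle, be applied to shuffled data once the direction of time is fixed.

These results concern identifiability. They provide neither a practical algorithm nor a sample size, and they require full states at polynomially small error. The thresholds in (2) have not been optimized. The main open case is that of non-injective observations, such as the two-dimensional slices of a flow used in [1].

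## Appendix A. Exact recovery on hyperbolic attractors

We prove Theorem 3 under (B′), using the following standard facts [19, 20].

- **(H1)** For the unstable partition given by a Markov partition, (R1), (R2) and $\mu_x(B(y,\rho))\le C\rho$ hold with one constant for almost every $x$.
- **(H2)** Balls centered in $X$ have mass at least a constant times a fixed power of their radius, and correlations of Lipschitz functions decay exponentially. Chebyshev's inequality for bump functions and a union bound thus give $\eta>0$ such that, w.h.p., every ball of radius $n^{-\eta}$ centered in $X$ contains at least $n^{3/4}$ snapshots.
- **(H3)** If $y\in X$ and $|T^my-y|\le R$ with $R$ small, there is $z=T^mz\in X$ with $|T^iy-T^iz|\le CRe^{-\lambda\min(i,m-i)}$ for $0\le i\le m$. By expansivity, distinct fixed points of $T^m$ in $X$ are at least $c\Lambda^{-m}$ apart, where $\Lambda>1$ is a Lipschitz constant of $T$.

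Take $r>\max(4/\eta,\,16d,\,4D/\delta)$, and now put $\rho=n^{-4/r}$. Cover $X$ by $O(\rho^{-d})$ balls of radius $\rho$, and let $U$ range over the concentric balls of radius $2\rho$. The class
$$\mathcal G=\{f\circ T^{-1}:f\in\mathcal H\}\cup\{T\circ g:g\in\mathcal H\}$$
is bounded in $C^r$. Choose $W$ for this class and the constant in (H1).

*Step 1: a local form of Lemma 1.* For $\Psi\in\mathcal G$, let $J(\Psi,U)$ be the set of times $t\in[0,n)$ such that $x_t=\Psi(x_s)$ for some $0\le s<t-W$ with $x_s\in U$. We claim that, w.h.p., each of these sets is covered by $O(1)$ intervals of length $O(\log n)$.

On $U$, the class $\mathcal G$ has an $O(n^{-4})$-net with $n^{O(1)}$ elements. For each element, form $\ell$ and $\tilde A$ as in Lemma 1, with tolerance $O(n^{-4})$. By (H1), $\mu_x(\tilde A)\le n^{-2}$ for large $n$. So the probability of $q_0$ visits to $\tilde A$ at times pairwise at least $\ell$ apart is at most $n^{q_0}n^{-2q_0}$. For a large constant $q_0$, a union bound over the nets and the balls proves the claim.

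*Step 2: an exact ordering gives a permutation close to the identity.* By Theorem 2, we may assume that the ordering runs from $x_0$ to $x_{n-1}$. Then $\Psi=f\circ T^{-1}$ permutes $\{x_1,\dots,x_{n-1}\}$, and $\Psi'=T\circ g$ is its inverse on this set. We must show that $\Delta=\Psi-\mathrm{id}$ vanishes there.

By Theorem 2, $S=\sup_X|\Delta|$ is w.h.p. smaller than any prescribed constant. So is $\operatorname{Lip}_X\Delta$. Indeed, $\mathcal H$ is relatively compact in $C^1$, and any $C^1$ limit of maps converging to $T$ on $X$ equals $T$ there.

Call a step $x_t\mapsto\Psi(x_t)=x_{t'}$ *long* if $|t-t'|>W$, and *short* if $0<|t-t'|\le W$. The later time of a long step lies in some $J(\Psi,U)$ or $J(\Psi',U)$. Hence there are $O(\rho^{-d}\log n)=o(n^{3/4})$ long steps. By (H3), a short step starts at a point $u$ within $C|\Delta(u)|$ of the finite set $P\subset X$ of points of period at most $W$.

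Put $R_0=CS+2n^{-\eta}$. Moving along an unstable manifold, we find within $2R_0$ of any $x\in X$ a point of $X$ at distance at least $R_0$ from $P$. By (H2), within $n^{-\eta}$ of this point there is a snapshot $x_t$, $t\ge1$, whose step is not long. Its step cannot be short either, so $\Delta(x_t)=0$. Thus $S\le3R_0\operatorname{Lip}_X\Delta$, which implies
$$S\le n^{-\eta}.$$

*Step 3: the permutation is trivial.* Suppose that $s=|\Delta(u_0)|>0$ for some $u_0\in\{x_1,\dots,x_{n-1}\}$. Fix a large integer $p$, and put $u_i=\Psi^i(u_0)$ for $0\le i\le p$. The constants below do not depend on $p$ or $n$.

When $\operatorname{Lip}_X\Delta$ is small in terms of $p$, we have $|\Delta(u_i)-\Delta(u_0)|\le s/2$. Therefore
$$\tfrac12s|i-j|\le|u_i-u_j|\le2s|i-j|. \tag{10}$$
Since $n^{-\eta}=o(\rho)$, all these points lie in one ball $U$. By (10), only $O(1)$ of them are within $2Cs$ of $P$. So all but $O(1)$ of the steps between them are long, and at least $p/2-O(1)$ of their times lie in $J(\Psi,U)\cup J(\Psi',U)$.

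By Step 1, some interval of length $\eta\log n/(2\log\Lambda)$ contains $q\ge p/C-1$ of these times, say $t_1<\dots<t_q$. Apply (H3) to $y=x_{t_1}$ with $m=t_q-t_1$ and $R=2ps$, and let $z$ be the resulting periodic point.

Each $T^{t_i-t_1}z$ is a fixed point of $T^m$ within $O(pn^{-\eta})$ of $z$. Since $\Lambda^{-m}\ge n^{-\eta/2}$, it equals $z$ for large $n$. Hence
$$|x_{t_i}-z|\le2Cps\,e^{-\lambda\min(i-1,q-i)} .$$
So all but $O(\log p)$ of the points $x_{t_i}$ lie within $s/5$ of $z$. By (10), at most one of them can. Thus $q=O(\log p)$, which is a contradiction for large $p$. ∎
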